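\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\LOGNP}{\mathrm{LOGNP}}
\newcommand{\LOGSNP}{\mathrm{LOGSNP}}
\newcommand{\IL}{\mathrm{IndLOGSNP}}
\newcommand{\IW}{\mathrm{IndW[2]}}

\title{Recursive Teaching Dimension Is Complete for Inductive LOGSNP,\\ Even to Approximate within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

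\begin{abstract}
We identify a class for which computing the recursive teaching dimension (RTD) of an explicitly given concept class is complete, answering a question of Manurangsi. The class, which we introduce and call inductive LOGSNP, consists of the problems that reduce to evaluating monotone circuits whose gates may solve Set Cover with a logarithmic budget. RTD remains complete, under polynomial-time many-one reductions, with any constant multiplicative gap. Hence, without any complexity assumption, approximating RTD within a constant factor is as hard as computing it exactly, and either task takes polynomial time if and only if $\LOGSNP=\PT$. One ingredient is a reduction for Set Cover that creates any constant gap while only tripling the solution size $k$, in time polynomial in $2^k$ and the input size.

We also show that distinguishing RTD at most one from RTD above any fixed constant is P-complete. Thus RTD has no logarithmic-space reduction to a problem defined by a LOGNP formula, unless $\PT\subseteq\mathrm{DSPACE}(\log^2 n)$.
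\end{abstract}

\section{Introduction}

Let $X$ be a finite domain. A \emph{concept class} $\cC$ is a nonempty set of functions $c:X\to\{0,1\}$, called \emph{concepts}. In machine teaching, a teacher who knows the target concept picks a few labeled examples from which a learner can identify it.

\begin{definition}[Teaching Set~\cite{SM91,GK95}]
A set $S\subseteq X$ is a \emph{teaching set} for $c$ in $\cC$ if no other concept of $\cC$ agrees with $c$ on $S$. The least size of such a set is denoted by $\TS(c,\cC)$.
\end{definition}

The teacher can do much better if the learner rules out concepts that would have been taught earlier in an agreed order. This leads to the following quantity.

\begin{definition}[Recursive Teaching Dimension~\cite{ZLHZ11}]
$\RTD(\cC)$ is the least $k$ for which the concepts of $\cC$ can be listed as $c_1,\dots,c_m$ with $\TS(c_i,\{c_i,\dots,c_m\})\le k$ for every $i$.
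\end{definition}

RTD is at most quadratic in the VC dimension~\cite{HWLW17}, and this bound was recently shown to be tight~\cite{CLW26}. We are concerned with computing it. In the problem \emph{$k$-RTD}, the input is the $|\cC|\times|X|$ matrix of a class together with an integer $k\ge1$, and the question is whether $\RTD(\cC)\le k$. Exhaustive search takes time $n^{O(\log n)}$ on inputs of size $n$.

Papadimitriou and Yannakakis~\cite{PY96} introduced two classes $\LOGSNP\subseteq\LOGNP$ for problems of this kind. Dominating Set with a logarithmic budget is complete for the first, and VC dimension is complete for the second. Manurangsi~\cite{Man23a} reduced Dominating Set to $k$-RTD, which shows that $k$-RTD is LOGSNP-hard\footnote{The conclusion of~\cite{Man23a} states LOGNP-hardness. The source problem of that reduction lies in LOGSNP, so what follows is LOGSNP-hardness. By Lemma~\ref{lem:member}, $k$-RTD can be LOGNP-hard only if $\LOGNP\subseteq\PT^{\LOGSNP}$.} and W[2]-hard. He asked whether the problem lies in LOGNP or in W[2], for which class it is complete, and whether it is hard to approximate.

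The lower bound of $n^{\Omega(\log n)}$ in~\cite{Man23a} assumes the Exponential Time Hypothesis, which has since been refuted (see~\cite{MIT26} for an account). This is a further reason to seek completeness results and equivalences, since these do not depend on any hypothesis.

\subsection{Our contributions}

We show that RTD is captured by an inductive version of LOGSNP, denoted by $\IL$. A LOGSNP formula asks for a short witness that passes polynomially many tests. In the inductive version, polynomially many statements are derived one after another. Each has its own witness, and statements that have already been derived can waive tests. The formal definition, and that of the parameterized analogue $\IW$, are in Section~\ref{sec:classes}. Proposition~\ref{prop:circuits} gives an equivalent description of $\IL$ by monotone circuits with Set Cover gates.

For $\alpha\ge1$, let \emph{$\alpha$-Gap RTD} be the problem of distinguishing $\RTD(\cC)\le k$ from $\RTD(\cC)>\alpha k$. Reductions are deterministic and many-one unless we say otherwise.

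\begin{theorem}\label{thm:main}
$k$-RTD is $\IL$-complete under polynomial-time reductions. Parameterized by $k$, it is $\IW$-complete under FPT reductions. For every constant $\alpha\ge1$, both hardness results hold for $\alpha$-Gap RTD.
\end{theorem}

In particular, the exact problem reduces to its own gap version.

\begin{corollary}\label{cor:equiv}
For every constant $\alpha\ge1$, there is a polynomial-time reduction from $k$-RTD to $\alpha$-Gap RTD that maps $k$ to $3k$. Moreover, the following are equivalent:
\begin{enumerate}
\item RTD can be approximated within a factor $\alpha$ in polynomial time.
\item RTD can be computed exactly in polynomial time.
\item Every problem in $\LOGSNP$ can be solved in polynomial time.
\end{enumerate}
They remain equivalent when polynomial time is replaced by time $n^{o(\log n)}$.
\end{corollary}

Constant factors are the natural limit of this equivalence. Since $\RTD(\cC)\le\log|\cC|$, trying all $k\le(\log|\cC|)/\alpha$ gives an $\alpha$-approximation in time $n^{O(1+(\log n)/\alpha)}$. So a polynomial-time reduction to a gap that tends to infinity would give an $n^{o(\log n)}$-time exact algorithm.

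Theorem~\ref{thm:main} also shows that $k$-RTD lies in LOGNP exactly when $\IL\subseteq\LOGNP$, and in W[2] exactly when $\IW=\mathrm{W}[2]$. We do not disprove these inclusions, as doing so would separate P from NP. For space-efficient reductions, however, both membership questions have a negative answer under standard assumptions.

\begin{theorem}\label{thm:space}
For every constant $\alpha\ge1$, distinguishing $\RTD(\cC)\le1$ from $\RTD(\cC)>\alpha$ is P-complete under logarithmic-space reductions. Consequently:
\begin{enumerate}
\item Unless $\PT\subseteq\mathrm{DSPACE}(\log^2n)$, $k$-RTD has no logarithmic-space reduction to a problem defined by a $\LOGNP$ formula.
\item Unless $\PT=\mathrm{L}$, $k$-RTD has no FPT reduction to $k$-Dominating Set that uses space $f(k)\log n$, for any function $f$.
\end{enumerate}
\end{theorem}

The degeneracy of a graph, which is also defined by peeling, makes an instructive comparison. It is P-complete too, but it can be approximated within a constant factor in NC~\cite{AM84}.

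Our way of creating the gap gives a result on Set Cover that may be useful elsewhere.

\begin{theorem}\label{thm:cover}
For every constant $\alpha\ge1$, there is an $(N2^k)^{O(1)}$-time algorithm that maps an $N$-vertex graph $G$ and an integer $k\ge1$ to a Set Cover instance with the following property. If at most $k$ vertices dominate $G$, there is a cover of size at most $3k$. Otherwise, there is no cover of size at most $3\alpha k$.
\end{theorem}

Thus approximating Set Cover within a constant factor is LOGSNP-hard when the budget is logarithmic. In Section~\ref{sec:consequences} we deduce the same hardness for the self-directed mistake bound.

The closest earlier result is due to Lin, Ren, Sun and Wang~\cite{LRSW23}, who proved that constant-factor approximation of Set Cover is W[2]-hard. Their reduction increases $k$ polynomially, so it does not keep the budget logarithmic. We cannot afford this, because RTD never exceeds $\log n$. Larger gaps are known when one starts from W[1]-hard problems~\cite{KLM19,Lin19,GR26,LZ26}. Lin and Zheng~\cite{LZ26} also prove an equivalence between exact and gap Set Cover under randomized Turing reductions. On a universe of size $u$, it applies to gaps up to $\log u/(k^2\log\log u)$, which excludes $k=\Theta(\log u)$.

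\section{Preliminaries}

Logarithms are in base two, and $[n]=\{1,\dots,n\}$. A \emph{box} over alphabets $\Sigma_1,\dots,\Sigma_k$ is a sequence $B=(B_1,\dots,B_k)$ of possibly empty \emph{sides} $B_i\subseteq\Sigma_i$. We write $a\in B$ if $a_i\in B_i$ for all $i$, and $A\subseteq B$ if $A_i\subseteq B_i$ for all $i$. We let $\|B\|=\sum_i|B_i|$. Hidden constants may depend on any quantity that is declared constant.

\subsection{Teaching, Codes and Universal Sets}

\begin{lemma}[\cite{DFSZ14}]\label{lem:rtd}
$\RTD(\cC)=\max_{\emptyset\ne\cC'\subseteq\cC}\min_{c\in\cC'}\TS(c,\cC')$, and $\RTD(\cC)\le\log|\cC|$.
\end{lemma}

We use the greedy codes of Gilbert and Varshamov.

\begin{lemma}\label{lem:code}
Let $\varepsilon\in(0,1)$ be a constant. Given $k\ge1$ and a nonempty set $A$, one can construct in time $(|A|2^k)^{O(1)}$ a map $f:A\to\Gamma^k$, with $|\Gamma|^k\le(|A|2^k)^{O(1)}$, such that the images of any two distinct elements agree in at most $\varepsilon k$ positions.
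\end{lemma}

\begin{proof}
Take $|\Gamma|=\lceil(|A|2^k)^{1/(\varepsilon k)}\rceil$. At most $2^k|\Gamma|^{(1-\varepsilon)k}\le|\Gamma|^k/|A|$ words agree with a given word in more than $\varepsilon k$ positions. So $|A|$ codewords can be chosen one at a time.
\end{proof}

A family of functions $X\to\{0,1\}$ is \emph{$K$-universal} if it realizes every labeling of every set of at most $K$ points.

\begin{lemma}[\cite{NSS95}]\label{lem:universal}
For $|X|\ge2$, a $K$-universal family of size $2^{O(K)}\log|X|$ can be constructed deterministically in time $2^{O(K)}|X|^{O(1)}$.
\end{lemma}

For constant $K$ there is a simpler family, which can be listed in logarithmic space and has size $(\log|X|)^{O(1)}$. It consists of all functions that depend on at most $K$ bits of the index of a point. It is $K$-universal because any $K$ distinct binary strings remain distinct on some set of at most $K$ coordinates.

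\subsection{LOGSNP and Its Inductive Version}\label{sec:classes}

Inputs here are relational structures with universe $[n]$, $n\ge2$, over a fixed vocabulary. The variables $x,y,z$ range over tuples of fixed lengths, and $\varphi,\psi$ are fixed quantifier-free formulas. With $k=\lceil\log n\rceil$, a \emph{LOGSNP formula} and a \emph{LOGNP formula} have the respective forms
\[
\exists s\in[n]^k\ \forall x\ \exists j\in[k]\ \varphi(s_j,x,j)
\qquad\text{and}\qquad
\exists s\in[n]^k\ \forall x\ \exists y\ \forall j\in[k]\ \varphi(s_j,x,y,j).
\]
The classes LOGSNP and LOGNP consist of the problems that reduce in polynomial time to a problem defined by such a formula~\cite{PY96}. If $k$ is instead a parameter and FPT reductions are used, the first form expresses colored Hitting Set and gives W[2].

\begin{definition}[Inductive LOGSNP]\label{def:ind}
Let $R$ be a new relation symbol that occurs only positively in $\psi$ and does not occur in $\varphi$. Consider the rule
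\begin{equation}\label{eq:rule}
R(z)\ \Longleftarrow\ \exists s\in[n]^k\ \forall x\ \Big(\psi(R,z,x)\ \vee\ \exists j\in[k]\ \varphi(z,s_j,x,j)\Big).
\end{equation}
A structure is accepted if the least relation closed under this rule contains $(1,\dots,1)$. The class $\IL$ consists of the problems that reduce in polynomial time to such a problem with $k=\lceil\log n\rceil$. The class $\IW$ consists of the parameterized problems that have an FPT reduction to such a problem with $k\in[n]$ given as the parameter.
\end{definition}

Taking $\psi$ to be false shows that $\LOGSNP\subseteq\IL$ and $\mathrm{W}[2]\subseteq\IW$.

\begin{lemma}\label{lem:member}
$k$-RTD belongs to $\IL$, to $\IW$ and to $\PT^{\LOGSNP}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rtd}, we may assume that $k<\log|\cC|$. Let the universe consist of the concepts, the points, and one further element numbered $1$. Let $R$ be unary, and let $\psi$ say that $R(x)$ holds, or $x=z$, or $x$ is not a concept. Let $\varphi$ say that $j$ is at most the given budget and that $z$ and $x$ are concepts that differ at the point $s_j$. These conditions are stored as input relations.

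A concept $z$ then enters $R$ exactly when it has a teaching set of size at most $k$ in $(\cC\setminus R)\cup\{z\}$. The element $1$ enters exactly when all concepts have entered. This proves the first two claims. For the third, note that for fixed $R$ and $z$, the right side of~\eqref{eq:rule} is a LOGSNP condition. Polynomially many queries to it compute the least closed relation.
\end{proof}

\subsection{Obstacle Systems}

Our reduction starts from a combinatorial form of rule~\eqref{eq:rule}.

\begin{definition}[$k$-System]
A \emph{$k$-system} consists of nonempty alphabets $\Sigma_1,\dots,\Sigma_k$, a nonempty set $V$ of \emph{atoms}, and a list $\cO_v$ of \emph{obstacles} for each $v\in V$. An obstacle $\beta$ is a box $B^\beta$ together with a set $D^\beta\subseteq V$. The \emph{width} of the system is the largest $|D^\beta|$. Its \emph{size} is the sum of $|V|$, $\sum_i|\Sigma_i|$ and the number of obstacles.

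A tuple $a\in\prod_i\Sigma_i$ \emph{derives $v$ from $R\subseteq V$} if every $\beta\in\cO_v$ with $a\in B^\beta$ has $D^\beta\cap R\ne\emptyset$. The system is \emph{solvable} if its atoms can be ordered so that each can be derived from the set of earlier atoms.

The system is \emph{$K$-stuck} if there is a nonempty $W\subseteq V$ such that, for every $v\in W$ and every box $A$ with $\|A\|\le K$, some $\beta\in\cO_v$ has $A\subseteq B^\beta$ and $D^\beta\subseteq W$.
\end{definition}

In words, an obstacle forbids the tuples in its box until one of the atoms in $D^\beta$ has been derived. Suppose that a system is not solvable. Derive atoms for as long as possible, and let $W\ne\emptyset$ be the set of those that remain. Then
\begin{equation}\label{eq:stuck}
\text{for every $v\in W$ and every tuple $a$, some $\beta\in\cO_v$ has $a\in B^\beta$ and $D^\beta\subseteq W$.}
\end{equation}
Being $K$-stuck for $K\gg k$ is a robust form of~\eqref{eq:stuck}.

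\begin{lemma}\label{lem:system}
Each acceptance problem in Definition~\ref{def:ind} reduces in polynomial time to solvability of $k$-systems of constant width, with the same $k$.
\end{lemma}

\begin{proof}
The atoms are the tuples $z$, and every alphabet is $[n]$. Put $o=(1,\dots,1)$. For each $z$ and $x$, evaluate the input relations in $\psi(R,z,x)$ and write the result as a monotone CNF in a constant number of statements $R(u)$. (The constant false is one empty clause, and the constant true has no clauses.) For each clause $\bigvee_{u\in D}R(u)$, give $z$ an obstacle with sides $B_j=\{s:\neg\varphi(z,s,x,j)\}$ and set $D\cup\{o\}$.

While $o\notin R$, derivability from $R$ coincides with rule~\eqref{eq:rule}. Once $o\in R$, every atom can be derived. So the system is solvable exactly when the structure is accepted.
\end{proof}

\section{Main Reduction}

\begin{theorem}\label{thm:red}
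Let $\alpha,d\ge1$ be integer constants. There is an $(n2^k)^{O(1)}$-time algorithm that maps a $k$-system of size $n$ and width at most $d$ to a concept class $\cC$ such that $\RTD(\cC)\le3k$ if the system is solvable, and $\RTD(\cC)>3\alpha k$ otherwise.
\end{theorem}

We first derive the main results from this theorem. Throughout, we may round $\alpha$ up to an integer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Lemma~\ref{lem:member}. For hardness, compose Lemma~\ref{lem:system} with Theorem~\ref{thm:red}. The result is an FPT reduction, and it runs in polynomial time when $k=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
If $k\ge\log|\cC|$, output a class with one concept. Otherwise, take the concepts as atoms and $X$ as each of the $k$ alphabets. For every $c'\ne c$, give $c$ an obstacle with set $\{c'\}$ and with all sides equal to $\{x:c(x)=c'(x)\}$. This system is solvable exactly when $\RTD(\cC)\le k$, so Theorem~\ref{thm:red} gives the required reduction.

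This reduction shows that (1) implies (2), and the converse is trivial. Theorem~\ref{thm:main} shows that (2) implies (3), and Lemma~\ref{lem:member} gives the converse. Each implication makes polynomially many calls on inputs of polynomial size, so it also preserves time $n^{o(\log n)}$.
\end{proof}

Theorem~\ref{thm:red} is the composition of the next two lemmas.

\begin{lemma}[Creating a Gap]\label{lem:gap}
Let $\alpha,d\ge1$ be integer constants. In time $(n2^k)^{O(1)}$, a $k$-system of size $n$ and width at most $d$ can be turned into a $3k$-system on the same atoms, of width at most $12\alpha d$. The new system is solvable if the old one is, and it is $3\alpha k$-stuck otherwise.
\end{lemma}

\begin{lemma}[Preserving the Gap]\label{lem:class}
Let $\alpha,d\ge1$ be integer constants. In time $(n2^k)^{O(1)}$, a $k$-system of size $n$ and width at most $d$ can be turned into a concept class $\cC$ such that $\RTD(\cC)\le k$ if the system is solvable, and $\RTD(\cC)>\alpha k$ if it is $\alpha k$-stuck. For $k=1$, the construction can be carried out in logarithmic space.
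\end{lemma}

We describe the ideas informally before giving the proofs.

\paragraph{Overview I: Spare Examples.}
The reduction of~\cite{Man23a} replicates each concept so that separating it from its copies takes all $k$ examples. This forces the shape of a teaching set. With $\alpha k$ examples, the teacher has two ways to cheat. It can use several labels in each coordinate, and it can combine examples intended for different atoms. Lemma~\ref{lem:gap} deals with the first and Lemma~\ref{lem:class} with the second.

\paragraph{Overview II: Several Labels per Coordinate.}
Two labels per coordinate already span $2^k$ tuples, each of which may need a different obstacle. We cut these down to a constant number of candidates and then combine one obstacle for each candidate, as in~\cite{LRSW23}. To do so, we encode the labels and add coordinates, called columns, that hold one code symbol from every label. This device comes from threshold graph constructions~\cite{Lin19,KN21,LRSW23}.

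With only $k$ columns, a single column leaves many labels ambiguous. Reading about $\log k$ columns resolves them, but it causes two problems: the number of candidates multiplies with each column, and the columns are too long to enumerate. We solve the first with a third layer of coordinates, one of which determines at least half of the columns at once. We solve the second by reading from each column only the entries that are still needed. Only $O(k)$ entries are needed in total.

\paragraph{Overview III: Examples for Different Atoms.}
A concept that prevents $c$ from being taught must imitate $c$ on the chosen examples, and so it inherits the role of $c$ in blocking other concepts. Along a long chain of atoms these roles accumulate, and recording all of them would take superpolynomially many concepts. We give each concept only a constant number of slots for such roles. The teacher must spend $k$ examples to hold a slot fixed, so all but $\alpha$ slots can be reused.

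\subsection{Proof of Lemma~\ref{lem:gap}}

The main work is in the following gadget, which does not depend on the obstacles.

\begin{lemma}[Gadget]\label{lem:gadget}
Let $\gamma\ge1$ be an integer constant and let $\lambda=4\gamma$. Given nonempty alphabets $\Sigma_1,\dots,\Sigma_k$ of total size $M$, one can construct in time $(M2^k)^{O(1)}$ a sequence of $2k$ auxiliary alphabets and a list of \emph{tests}. A test consists of a box $P$ over the auxiliary alphabets and boxes $Q^1,\dots,Q^\lambda$ over $\Sigma_1,\dots,\Sigma_k$. There is a map $E$ from $\prod_i\Sigma_i$ to tuples over the auxiliary alphabets such that the following hold.
\begin{enumerate}
\item For every test and every tuple $a$, if $E(a)\in P$ then $a\in Q^t$ for some $t\in[\lambda]$.
\item Let $A$ be a box over $\Sigma_1,\dots,\Sigma_k$ and $L$ a box over the auxiliary alphabets, with $\|A\|+\|L\|\le\gamma k$. Then some test has $L\subseteq P$ and $|A_i\cap Q^t_i|\le1$ for all $i\in[k]$ and $t\in[\lambda]$.
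\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:code} twice, to get $f:\bigcup_i\Sigma_i\to\Gamma^k$ with $\varepsilon=1/8$ and $g:\Gamma^k\to\Delta^k$ with $\varepsilon=1/(4\lambda^2)$. Both $|\Gamma|^k$ and $|\Delta|^k$ are at most $(M2^k)^{O(1)}$. The auxiliary alphabets are $k$ copies of $\Gamma^k$, for the \emph{columns}, and $k$ copies of $\Delta^k$, for the \emph{summaries}. Define $E(a)=(y_1,\dots,y_k,z_1,\dots,z_k)$ by
\[
y_j=\big(f(a_1)_j,\dots,f(a_k)_j\big),\qquad
z_\ell=\big(g(y_1)_\ell,\dots,g(y_k)_\ell\big).
\]

Let $\rho=\lceil\log(2\gamma k)\rceil$. There is one test for each choice of the following data:
\begin{itemize}
\item an index $\ell\in[k]$ and words $\zeta^1,\dots,\zeta^\lambda\in\Delta^k$;
\item indices $j_1,\dots,j_\rho\in[k]$;
\item integers $\rho_1,\dots,\rho_k\in\{0,\dots,\rho\}$ with $\sum_i\rho_i\le6\gamma k$;
\item symbols $\eta^t_{i,r}\in\Gamma$ for all $t\in[\lambda]$, $i\in[k]$ and $r\in[\rho_i]$.
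\end{itemize}
The number of tests is at most
\[
k\cdot|\Delta|^{k\lambda}\cdot k^\rho\cdot2^{(6\gamma+1)k}\cdot|\Gamma|^{6\gamma k\lambda}\le(M2^k)^{O(1)},
\]
where we used $k^\rho=2^{O(k)}$.

The side of $P$ for summary $\ell$ is $\{\zeta^1,\dots,\zeta^\lambda\}$, and the other summaries are unrestricted. The side of $P$ for column $j$ consists of the words $w\in\Gamma^k$ such that, for every $t\in[\lambda]$,
\begin{equation}\label{eq:column}
g(w)_\ell=\zeta^t_j\quad\Longrightarrow\quad w_i=\eta^t_{i,r}\ \text{ for all $i\in[k]$ and $r\in[\rho_i]$ with $j_r=j$.}
\end{equation}
Finally, let
\[
Q^t_i=\{b\in\Sigma_i: f(b)_{j_r}=\eta^t_{i,r}\text{ for all }r\in[\rho_i]\}.
\]
All these sides can be listed within the stated time.

\emph{Property 1.} If $E(a)\in P$, then $z_\ell=\zeta^t$ for some $t$. This means that $g(y_j)_\ell=\zeta^t_j$ for every $j$. By~\eqref{eq:column}, $f(a_i)_{j_r}=(y_{j_r})_i=\eta^t_{i,r}$ for all $i$ and all $r\in[\rho_i]$. Hence $a\in Q^t$.

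\emph{Property 2.} Write $L=(Y_1,\dots,Y_k,Z_1,\dots,Z_k)$. We choose the data of the test in three steps.

First we choose the summary. Call a side \emph{light} if it has at most $\lambda$ elements. Since $\|L\|\le\gamma k$, at least $3k/4$ of the $Y_j$ and at least $3k/4$ of the $Z_\ell$ are light. Call $(j,\ell)$ \emph{bad} if $Y_j$ is light and $w\mapsto g(w)_\ell$ is not injective on $Y_j$. Each $j$ is in at most $\binom\lambda2\cdot k/(4\lambda^2)\le k/8$ bad pairs. So some $\ell$ with $Z_\ell$ light is in at most $(k^2/8)/(3k/4)<k/4$ bad pairs. Fix this $\ell$, and choose $\zeta^1,\dots,\zeta^\lambda$ to include all of $Z_\ell$. The set
\[
J=\{j\in[k]: w\mapsto g(w)_\ell\text{ is injective on }Y_j\}
\]
has at least $k/2$ elements.

Next we choose the columns. Draw $j_1,j_2,\dots$ independently and uniformly from $J$. Let $\rho_i$ be the least $r\ge0$ such that $b\mapsto(f(b)_{j_1},\dots,f(b)_{j_r})$ is injective on $A_i$. Two distinct codewords of $f$ agree at a random position in $J$ with probability at most $1/4$. Therefore
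\[
\Pr[\rho_i>r]\le\min\{1,|A_i|^24^{-r}\}\le|A_i|2^{-r}.
\]
Summing over $r\ge0$ and $i$ gives $\mathbb{E}[\sum_i\rho_i]\le2\gamma k$, so $\Pr[\sum_i\rho_i>6\gamma k]\le1/3$. Also, $\Pr[\max_i\rho_i>\rho]\le\gamma k2^{-\rho}\le1/2$. Fix an outcome in which neither event occurs.

Finally we choose the symbols. For $t\in[\lambda]$ and $j\in J$, at most one $w\in Y_j$ has $g(w)_\ell=\zeta^t_j$. Call it $w^{t,j}$; if there is none, let $w^{t,j}\in\Gamma^k$ be arbitrary. Set $\eta^t_{i,r}=(w^{t,j_r})_i$.

For $j\in J$, every word of $Y_j$ now satisfies~\eqref{eq:column}. For $j\notin J$, that condition is vacuous. Hence $L\subseteq P$. All elements of $Q^t_i$ have the same code symbols at positions $j_1,\dots,j_{\rho_i}$, so by the definition of $\rho_i$, at most one of them lies in $A_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Apply the gadget with $\gamma=3\alpha$, so that $\lambda=12\alpha$. The new system uses the $k$ old alphabets followed by the $2k$ auxiliary ones. For every atom $v$, every test $(P,Q^1,\dots,Q^\lambda)$ and every sequence $(\beta_1,\dots,\beta_\lambda)\in\cO_v^\lambda$, give $v$ a new obstacle $(B,D)$. Its last $2k$ sides are those of $P$, and
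\[
B_i=\Sigma_i\setminus\bigcup_{t\in[\lambda]}\big(Q^t_i\setminus B^{\beta_t}_i\big)\quad(i\in[k]),
\qquad D=\bigcup_{t\in[\lambda]}D^{\beta_t}.
\]
The width is at most $\lambda d$, and the construction takes time $(n2^k)^{O(1)}$.

\paragraph{Completeness.}
Suppose that $a$ derives $v$ from $R$ in the old system. We show that $(a,E(a))$ does so in the new one. Let $(B,D)$ be a new obstacle of $v$ with $(a,E(a))\in B$. Then $E(a)\in P$, so $a\in Q^t$ for some $t$. The definition of $B_i$ gives $a_i\in B_i^{\beta_t}$ for every $i\in[k]$. Hence $D^{\beta_t}$ meets $R$, and so does $D$. An ordering that solves the old system therefore solves the new one.

\paragraph{Soundness.}
Suppose that the old system is not solvable, and take $W$ as in~\eqref{eq:stuck}. Let $v\in W$, and let $(A,L)$ be a box over the $3k$ alphabets with $\|A\|+\|L\|\le3\alpha k$. Take the test given by Property~2. For each $t$, choose a tuple $a^t$ with $A_i\cap Q^t_i\subseteq\{a^t_i\}$ for all $i$. By~\eqref{eq:stuck}, some $\beta_t\in\cO_v$ has $a^t\in B^{\beta_t}$ and $D^{\beta_t}\subseteq W$. Then $A_i$ is disjoint from $Q^t_i\setminus B_i^{\beta_t}$ for all $i$ and $t$. The corresponding new obstacle thus has $(A,L)\subseteq B$ and $D\subseteq W$. So the new system is $3\alpha k$-stuck.
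\end{proof}

\subsection{Proof of Lemma~\ref{lem:class}}

\begin{proof}
Let $K=\alpha k$ and $q=\alpha(d+1)+1$. We call the elements of $[q]$ \emph{slots}. A \emph{template} $T$ assigns to each slot $\tau$ a triple $(i_\tau,v_\tau,\beta_\tau)$, where $i_\tau\in[k]$, $v_\tau\in V$ and $\beta_\tau\in\cO_{v_\tau}\cup\{\bot\}$. The slot is a \emph{key} if $\beta_\tau=\bot$ and a \emph{guard} otherwise. A template must have at least one key, and it must satisfy the following condition:
\begin{equation}\label{eq:template}
\text{for every guard $\tau$ and every $u\in D^{\beta_\tau}$, some key $\sigma$ has $v_\sigma=u$.}
\end{equation}
Informally, a key lets a concept be taught once its atom can be derived, and a guard makes the concept act as an obstacle. There are $n^{O(1)}$ templates.

A \emph{name} is a triple $\nu=(T,j,h)$, where $T$ is a template, $j\in[m]$ and $h\in[K+2]$. The domain is
\[
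X=\{(\tau,i,v,b,\nu):\ \tau\in[q],\ i\in[k],\ v\in V,\ b\in\Sigma_i,\ \nu\text{ a name}\}.
\]
We take $m=2^{CK}n$ for a sufficiently large constant $C$. Since $\log|X|\le CK+O(\log n)$, Lemma~\ref{lem:universal} gives a $K$-universal family $r_1,\dots,r_m$ on $X$, with repetitions if necessary. (It plays the role of the random entries in~\cite{Man23b}.)

Consider a point $x=(\tau,i,v,b,\mu)$ and a name $\nu=(T,j,h)$.
\begin{itemize}
\item If $\tau$ is a guard of $T$ and $v=v_\tau$, then $x$ is \emph{open for $T$} when $b\in B^{\beta_\tau}_i$. In every other case, $x$ is open for $T$ when $i\ne i_\tau$.
\item The point $x$ is \emph{private for $\nu$} if $\mu=\nu$, $\tau$ is a key of $T$, and $v=v_\tau$.
\end{itemize}
The class $\cC$ consists of the functions
\[
c_\nu(x)=
\begin{cases}
1 & \text{if $x$ is private for $\nu$,}\\
r_j(x) & \text{if $x$ is open for $T$ and not private for $\nu$,}\\
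0 & \text{otherwise,}
\end{cases}
\]
with duplicates removed. Its matrix can be written down in time $(n2^k)^{O(1)}$. For $k=1$, we use the universal family described after Lemma~\ref{lem:universal}. Each entry can then be computed, and duplicate rows detected, in logarithmic space.

\paragraph{Completeness.}
Fix an ordering of the atoms that solves the system. Define the \emph{rank} of a name to be the earliest position, in this ordering, of an atom held by one of its keys.

Let $\nu$ be a name, let $\tau$ be a key that attains its rank, and let $v=v_\tau$. Choose a tuple $a$ that derives $v$ from the earlier atoms, and put
\[
S=\{(\tau,i,v,a_i,\nu):i\in[k]\}.
\]
All $k$ points of $S$ are private for $\nu$, so $c_\nu$ equals $1$ on $S$.

Suppose that $c_{\nu'}$ also equals $1$ on $S$, where $\nu'\ne\nu$ has template $T'$, whose entries we mark with primes. No point of $S$ is private for $\nu'$, so all of them are open for $T'$. The point with $i=i'_\tau$ can be open only if $\tau$ is a guard of $T'$ and $v'_\tau=v$. Openness of all $k$ points then says that $a\in B^{\beta'_\tau}$. By the choice of $a$, the set $D^{\beta'_\tau}$ contains an atom earlier than $v$. By~\eqref{eq:template}, a key of $T'$ holds that atom. So $\nu'$ has strictly smaller rank than $\nu$.

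Thus $S$ separates $c_\nu$ from $c_{\nu'}$ for every other name $\nu'$ of equal or larger rank. Listing the concepts by nondecreasing rank shows that $\RTD(\cC)\le k$.

\paragraph{Soundness.}
Suppose that $W$ witnesses that the system is $K$-stuck. Let $\cC'$ consist of the concepts $c_\nu$ whose template has $v_\tau\in W$ for every slot $\tau$. This subclass is nonempty, since all slots may be keys. By Lemma~\ref{lem:rtd}, it suffices to show that no concept of $\cC'$ has a teaching set of size at most $K$ in $\cC'$.

Fix such a name $\nu=(T,j,h)$ and a set $S\subseteq X$ with $|S|\le K$. Let $S^+=\{x\in S:c_\nu(x)=1\}$. Call a slot $\tau$ \emph{full} if, for every $i\in[k]$, some point of $S^+$ begins with $(\tau,i)$. At most $\alpha$ slots are full. Define a new template $T'$ as follows.
\begin{itemize}
\item Each full slot $\tau$ becomes a guard with $i'_\tau=i_\tau$ and $v'_\tau=v_\tau$. Let $A_i$ be the set of labels $b$ such that $(\tau,i,v_\tau,b,\mu)\in S^+$ for some $\mu$. As $\|A\|\le K$ and $v_\tau\in W$, we can choose $\beta'_\tau\in\cO_{v_\tau}$ with $A\subseteq B^{\beta'_\tau}$ and $D^{\beta'_\tau}\subseteq W$.
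\item Each other slot $\tau$ becomes a key. Choose $i'_\tau$ so that no point of $S^+$ begins with $(\tau,i'_\tau)$. There are at least $\alpha d+1$ such slots. So we can assign atoms of $W$ to them in such a way that every atom of every set $D^{\beta'_\sigma}$, with $\sigma$ full, is used.
\end{itemize}
Then $T'$ has a key, satisfies~\eqref{eq:template}, and uses only atoms of $W$.

We claim that every point $x=(\tau,i,v,b,\mu)$ of $S^+$ is open for $T'$.
\begin{itemize}
\item Case I: $\tau$ is not full. Then $\tau$ is a key of $T'$, and $i\ne i'_\tau$ by the choice of $i'_\tau$.
\item Case II: $\tau$ is full and $v=v_\tau$. Then $b\in A_i\subseteq B_i^{\beta'_\tau}$.
\item Case III: $\tau$ is full and $v\ne v_\tau$. Then $x$ is not private for $\nu$. Since $c_\nu(x)=1$, it is open for $T$, which means that $i\ne i_\tau=i'_\tau$.
\end{itemize}
In each case $x$ is open for $T'$, as claimed.

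Choose $j'$ so that $r_{j'}$ agrees with $c_\nu$ on $S$. Of the $K+2$ names $(T',j',h')$, at least two do not occur as the last coordinate of a point of $S$. Call them $\nu_1$ and $\nu_2$. No point of $S$ is private for either. By the claim, $c_{\nu_1}$ and $c_{\nu_2}$ equal $1$ on $S^+$. They equal $0$ on $S\setminus S^+$, because $r_{j'}$ does. So both agree with $c_\nu$ on $S$, and both lie in $\cC'$.

It remains to check that they are distinct. Take a key $\sigma$ of $T'$ and any $b\in\Sigma_{i'_\sigma}$. The point $(\sigma,i'_\sigma,v'_\sigma,b,\nu_1)$ is private for $\nu_1$, but it is neither private for $\nu_2$ nor open for $T'$. Hence $c_{\nu_1}\ne c_{\nu_2}$. At least one of them differs from $c_\nu$, so $S$ is not a teaching set for $c_\nu$ in $\cC'$.
\end{proof}

\section{Further Consequences}\label{sec:consequences}

\subsection{Monotone Circuits and the Membership Questions}

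A \emph{cover gate} has inputs $y_1,\dots,y_p$ and is specified by a list of subsets of $[p]$ and a budget $h$. It outputs $1$ if at most $h$ of the listed sets cover $\{e:y_e=0\}$. A \emph{cover circuit} is built from the constants $0$ and $1$, binary AND and OR gates, and cover gates whose budgets are at most the logarithm of the description length of the circuit.

\begin{proposition}\label{prop:circuits}
A problem lies in $\IL$ if and only if it reduces in polynomial time to evaluating a cover circuit.
\end{proposition}

\begin{proof}
For the forward direction, Theorem~\ref{thm:main} lets us start from $k$-RTD with $k<\log|\cC|$. Let $g_{c,0}=0$ for each concept $c$. For $1\le t\le|\cC|$, let $g_{c,t}$ be the cover gate with budget $k$, inputs $(g_{c',t-1})_{c'\ne c}$, and sets $\{c':c'(x)\ne c(x)\}$ for $x\in X$. Then $g_{c,t}=1$ exactly when $c$ can be removed within $t$ rounds using teaching sets of size at most $k$. The output is the AND of the gates $g_{c,|\cC|}$.

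Conversely, take a cover circuit with output gate $o$. Let $k$ be the largest budget, or $1$ if there is no positive budget. Pad the lists with empty sets so that all are indexed by one nonempty alphabet $\Sigma$. Form a $k$-system whose atoms are the gates, with the following obstacles. Sides that are not specified equal $\Sigma$.
\begin{itemize}
\item The constant $1$ has no obstacle. The constant $0$ has one, with set $\{o\}$.
\item A gate $u\wedge u'$ has two obstacles, with sets $\{u,o\}$ and $\{u',o\}$.
\item A gate $u\vee u'$ has one obstacle, with set $\{u,u',o\}$.
\item A cover gate with sets $(S_b)_{b\in\Sigma}$ and budget $h$ has one obstacle for each input $e$. Its first $h$ sides equal $\{b:e\notin S_b\}$, and its set is $\{u,o\}$, where $u$ is the gate that feeds input $e$.
\end{itemize}
Every gate with value $1$ can be derived, in topological order. Until $o$ has been derived, no gate with value $0$ can be, and afterwards every gate can be. So the system is solvable exactly when the output is $1$. Theorem~\ref{thm:red} reduces this in polynomial time to $k$-RTD, which lies in $\IL$.
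\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Whether $\RTD(\cC)\le1$ can be decided in polynomial time by repeatedly removing a concept that has a teaching set of size at most one. For hardness, recall that evaluating monotone circuits is P-complete under logarithmic-space reductions~\cite{Gol77}. The preceding construction turns such a circuit into a $1$-system of width at most $3$ in which every side is the whole alphabet. If the output is $1$, the system is solvable. Otherwise, let $W$ be the set of gates with value $0$, so that $o\in W$. Each gate in $W$ has an obstacle whose set lies in $W$, so the system is $K$-stuck for every $K$. Now apply Lemma~\ref{lem:class} with $k=1$.

Item 1 follows because a LOGNP formula can be evaluated in space $O(\log^2n)$. For item 2, restrict the reduction to $k=1$. It then uses logarithmic space and outputs Dominating Set instances with a bounded parameter, and such instances can be solved in logarithmic space.
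\end{proof}

Membership under unrestricted polynomial-time reductions would also have a surprising consequence. Consider $2^k$ CNF formulas, each with $k^2$ variables and at most $2^k$ clauses. Split the variables of each formula into $k$ blocks of $k$ bits. Make each formula an atom, and make each clause an obstacle with $D=\emptyset$ whose box is the set of falsifying assignments. This system is solvable exactly when all the formulas are satisfiable. If $k$-RTD were in LOGNP, Theorem~\ref{thm:red} would give the formulas a joint certificate of $O(k^2)$ bits, verifiable in time $2^{O(k)}$. Up to a constant factor, this is the length of an assignment to just one of them. A similar consideration underlies Hallett's conjecture that Bandwidth is not in W[P]; see~\cite{FR20}.

\subsection{Set Cover and Self-Directed Learning}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Form a $k$-system with one atom, in which every alphabet is the vertex set of $G$. Each vertex $u$ gives an obstacle with $D=\emptyset$, all of whose sides consist of the vertices that do not dominate $u$. The system is solvable exactly when at most $k$ vertices dominate $G$.

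Apply Lemma~\ref{lem:gap}, and let the universe be the set of new obstacles. For each coordinate $i\in[3k]$ and each label $b$ in its alphabet, include the set $\{\beta:b\notin B^\beta_i\}$. If the new system is solvable, some tuple lies in no box, and its entries give a cover of size at most $3k$. If it is $3\alpha k$-stuck, any collection of at most $3\alpha k$ sets misses an obstacle.
\end{proof}

A \emph{self-directed} learner labels the whole domain in an order that it chooses adaptively, and it sees the true label after each prediction. Let $\SD(\cC)$ be the least worst-case number of mistakes of a deterministic learner of this kind. Ben-David and Eiron~\cite{BE98} asked about the complexity of computing it.

\begin{corollary}
For every constant $\alpha\ge1$, approximating $\SD(\cC)$ within a factor $\alpha$, for an explicitly given class $\cC$, is $\LOGSNP$-hard.
\end{corollary}

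\begin{proof}
By Theorem~\ref{thm:cover}, it is LOGSNP-hard to distinguish instances with a cover of size at most $h=O(\log n)$ from those with no cover of size at most $K=4\alpha h$. Let a name be a pair $\nu=(u,j)$, where $u$ is an element of the universe and $j\in[m]$. Let the points be the pairs $(S,\mu)$ of a set and a name. As in Lemma~\ref{lem:class}, a suitable $m=n^{O(1)}$ with $m\ge K$ admits a $K$-universal family $r_1,\dots,r_m$. If $u\notin S$, set $c_\nu(S,\mu)=r_j(S,\mu)$. If $u\in S$, set $c_\nu(S,\mu)=1$ exactly when $\mu=\nu$.

If there is no cover of size at most $K$, then the sets that occur in any $K$ points miss some element $u$. The concepts $c_{(u,j)}$ shatter these points. So the first $K$ predictions of any learner can all be wrong, and $\SD(\cC)\ge4\alpha h$.

Now suppose that there is a cover of size at most $h$. For each set $S$ in it, the learner predicts $0$ on the points $(S,\mu)$ and moves on at the second mistake. If it finishes with exactly one positive point $(S,\mu)$, it records $c_\mu$. This costs at most $2h$ mistakes, and the target is one of at most $h$ recorded concepts. From then on, the learner follows any recorded concept that is consistent with the labels seen. Hence $\SD(\cC)\le3h$.
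\end{proof}

\section{Conclusion and Open Questions}

We have shown that RTD is complete for the inductive versions of LOGSNP and W[2], and that allowing a constant factor of error does not change its complexity.

It remains open whether $\IL\subseteq\LOGNP$ would imply the collapse of a previously studied hierarchy; Theorem~\ref{thm:space} covers only space-efficient reductions. We also do not know whether $\IL$ becomes larger if $R$ may occur positively in $\varphi$ as well as in $\psi$.

Finally, the exponent in the running time of Theorem~\ref{thm:red} grows with $\alpha$. In the parameterized setting, it would be interesting to know whether RTD remains $\IW$-hard, or even W[2]-hard, for a gap that grows with $k$.

\end{document}
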